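# Graph-Independent Gains for Round-Robin Distributed Observers on Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper asks whether the constant gains of a Round-Robin observer network can be chosen without knowing the graph. The networks are directed and use a constant sampling period. They consist of anchor nodes, which detect the plant unaided, and followers with identical sensors, whose gains depend only on their in-degrees. Provided the exchanged signal determines the followers' undetectable state, gains that stabilize every such network exist if and only if every undetectable eigenvalue is zero. Thus one undetectable undamped oscillation rules them out at every sampling rate. When they exist, we find the exact range of a scalar gain for networks of constant in-degree. For a harmonic oscillator, sensorless followers of in-degree two and a phase-compensated gain of fixed size, the smallest unstable network has $\Delta^{-4/3+o(1)}$ nodes as the sampling period $\Delta$ tends to zero.

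**Keywords:** Distributed estimation, Round-Robin protocol, scalability, sampled-data systems, consensus, fundamental limitations.

## 1. Introduction

In a network of distributed observers, a node that cannot detect the plant relies on the estimates of its neighbours. Ugrinovskii and Fridman [1], building on [2], introduced a protocol in which each node polls one neighbour at a time, in cyclic order. The node stores the difference between the two estimates and feeds the sum of the stored differences through a constant gain. The gains in [1] are obtained from linear matrix inequalities written for a given graph.

This paper asks whether the graph is needed. Can a node choose its gains from its own sensor and the length of its polling list, so that the estimates converge however the network is wired?

Without the Round-Robin schedule, the answer is positive whenever the undetectable eigenvalues lie on the imaginary axis and full estimates are exchanged. This follows from familiar synchronization arguments [3, 4] (see Remark 2), and graph-independent protocols have since been developed for many settings, e.g., [5]. Several obstructions are also known. Standard consensus laws for chains of integrators lose stability in large networks [6], and transmission delays destroy synchronization to a prescribed periodic trajectory [7]. Neither mechanism is at work below: the gain may act on the whole state, and the protocol of [1] preserves every synchronized plant trajectory exactly. For asynchronously sampled differences, results such as [1, 8] give sufficient conditions that depend on the graph. We are not aware of an earlier necessary and sufficient condition for graph-independent gains under this protocol.

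The first contribution is a necessary condition for a design to stabilize all directed networks. It is a bound on products of the polyphase components of the node transfer functions (Theorem 1).

The second contribution concerns plants whose undetectable eigenvalues are zero. For a scalar gain on the undetectable subspace and a common in-degree $p\ge2$, we find the exact gain range that works for all graphs and polling orders (Theorem 2). It is slightly smaller than the range allowed by the usual $H_\infty$ test.

The main result (Theorem 3) is that these are the only plants for which graph-independent gains exist. The negative part holds for arbitrary matrix gains and arbitrarily fast polling, and it uses only in-degrees bounded in terms of the plant order. Since it concerns internal stability, it also rules out the $H_\infty$ consensus objective of [1] for such gains. For a harmonic oscillator and in-degree two, Theorem 4 determines, up to a logarithm, the network size at which the failure first appears.

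The polyphase decomposition is a standard tool of multirate signal processing [9]. The invariant seminorm in the proof of Lemma 1 adapts Protasov's approach to the generalized joint spectral radius [10]. The convex polygon in the proof of Theorem 4(ii) follows an idea of Dmitriev and Dynkin [11].

Section 2 formulates the problem, Section 3 presents the main results, Section 4 treats the oscillator, and Section 5 concludes. The longer proofs are in the Appendix.

*Notation.* $\mathrm i$ is the imaginary unit, $\mathbf Z_q$ is the group of residues modulo $q$, and $\operatorname{tr}$ is the trace. The sampling times are $t_k=k\Delta$, and $e[k]=e(t_k)$.

## 2. The problem formulation

### 2.1. Graph theory

Consider a directed graph on $N$ nodes without self-loops. The nodes that supply data to node $i$ form an ordered list $(j_1,\dots,j_{p_i})$, where $p_i$ is the in-degree of $i$. At time $t_k$, node $i$ polls
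$$\sigma_i(k)=j_\nu,\qquad \nu\equiv1-k \pmod{p_i}.$$
Nodes with $p_i=0$ are *anchors*, and the others are *followers*. A *network* is such a graph, with its lists, in which every follower can be reached by a directed path from an anchor.

In constructing unstable examples, we may let a list contain repeated entries or the node itself. To see this, let $\bar p=\max_ip_i$ and replace node $i$ by copies $(i,\mu,\pm)$, $1\le\mu\le\bar p$. Let the $\nu$-th neighbour of $(i,\mu,\pm)$ be $(j_\nu,\nu,\mp)$. This gives a network with $2\bar pN$ nodes and the same in-degrees, and every solution of the error equations below lifts to it. Numbering the copies by increasing $\mu$ makes every list ascending, which is the convention of [1].

### 2.2. Distributed estimation with local gains

We study internal stability, that is, requirement (i) of [1, Definition 1], and so omit disturbances. The plant is $\dot x=Ax$, $x\in\mathbf R^n$. Each anchor has a sensor from which the plant is detectable, and runs a stable Luenberger observer. Each follower measures $y_i=Cx$, where $C=0$ is allowed. A follower of in-degree $p$ runs the observer of [1]: for $t\in[t_k,t_{k+1})$,
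$$\dot{\hat x}_i=A\hat x_i+L_p(y_i-C\hat x_i)+K_pH\sum_{l=0}^{p-1}\big(\hat x_{\sigma_i(k-l)}-\hat x_i\big)(t_{k-l}).\tag{1}$$
Here $H$ is a given matrix.

A network is *stable* if the errors $e_i=x-\hat x_i$ decay exponentially for all initial states and stored samples. The anchor errors decay autonomously, so we set them to zero.

**Definition 1.** A *local design* is a sequence of gains $(L_p,K_p)$, which may depend on $A,C,H$ and $\Delta$. It is *scalable over* a set $\mathcal P$ of positive integers if it stabilizes every network whose followers have in-degrees in $\mathcal P$.

The decay rate is not required to be uniform over networks.

Let $\mathcal U$ be the undetectable subspace of $(A,C)$. It is the largest $A$-invariant subspace of $\ker C$ on which all eigenvalues of $A$ have nonnegative real part. The eigenvalues of $A_u=A|_{\mathcal U}$ are the *undetectable eigenvalues*.

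## 3. The main results

Define
$$\Phi_p=e^{(A-L_pC)\Delta},\qquad F_p=\int_0^\Delta e^{(A-L_pC)t}dt\;K_pH .$$
At the sampling times, the error of a follower satisfies
$$e_i[k+1]=\Phi_pe_i[k]+F_p\sum_{l=0}^{p-1}(u_i-e_i)[k-l],\qquad u_i[k]=e_{\sigma_i(k)}[k].\tag{2}$$
Stability of the network is equivalent to stability of (2). Each follower is therefore a multiplexer followed by the time-invariant filter
$$G_p(z)=D_p(z)^{-1}M_p(z)F_p,$$
where
$$M_p(z)=\sum_{l=0}^{p-1}z^{-l},\qquad D_p(z)=zI-\Phi_p+M_p(z)F_p .$$
A design scalable over $\{p\}$ must stabilize a follower that polls $p$ anchors. Hence
$$\det D_p(z)\ne0\quad\text{for }|z|\ge1.\tag{3}$$

Two consequences of (3) will be used. First, let $\lambda$ be an undetectable eigenvalue with eigenvector $v$, $Cv=0$, and let $a=e^{\lambda\Delta}$. Then $\Phi_pv=av$ for any $L_p$, so
$$G_p(a)v=v.\tag{4}$$
Second,
$$e^{\mu p\Delta}\neq1\quad\text{for every nonzero eigenvalue }\mu\text{ of }A-L_pC.\tag{5}$$
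Indeed, if $y$ is a left eigenvector for $\mu$ and $z=e^{\mu\Delta}$, then $yD_p(z)=\mu^{-1}z(1-z^{-p})\,yK_pH$, which vanishes when $z^p=1$.

Fix in-degrees $p$ and $q$, possibly equal. For $j\ge0$, write $G_p(z)^jG_q(z)=\sum_{k\ge1}h_j[k]z^{-k}$, and define the polyphase components
$$T_{j,r}(z)=\sum_{k\equiv r\ (\mathrm{mod}\ q)}h_j[k]z^{-k},\qquad r\in\mathbf Z_q .$$
We abbreviate $T_{0,r}$ to $T_r$. For $\zeta^q=1$,
$$G_p(z\zeta)^jG_q(z\zeta)=\sum_r\zeta^{-r}T_{j,r}(z).\tag{6}$$

**Theorem 1.** *Suppose a local design is scalable over $\{p,q\}$, where $q\ge2$. Then for all $|z|\ge1$, $m\ge1$ and $j_1,\dots,j_m\ge0$,*
$$\sum_{r_1,\dots,r_m\in\mathbf Z_q}\big|\operatorname{tr}\big(T_{j_1,r_1}(z)\cdots T_{j_m,r_m}(z)\big)\big|\le2n.\tag{7}$$
*The same bound holds for the operators induced on $V/V'$, whenever $V'\subset V\subset\mathbf C^n$ are invariant under all the factors.*

For an oscillatory mode, (4) and (7) together force a positivity property.

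**Lemma 1.** *Under the conditions of Theorem 1, let $a$ and $v$ be as in (4), with $|a|=1$. Then there is a row vector $\ell$ such that $\ell v=1$ and $\ell Tv$ is real and nonnegative for every product $T$ of the matrices $T_{j,r}(a)$, $0\le j\le n$, $r\in\mathbf Z_q$.*

The zero-order hold in (1) is incompatible with this property.

**Lemma 2.** *Suppose there is an undetectable eigenvalue $\lambda\ne0$. Let $H$ and $\Delta>0$ be arbitrary.*

*(i) No local design is scalable over $\{1,\dots,18n^3\}$.*

*(ii) If $p\ge3$ and $\lambda\Delta\notin\mathrm i\pi\mathbf Z$, then no design with nonsingular $K_pH$ is scalable over $\{p\}$.*

We now turn to sufficient conditions. Assume
$$\mathcal U\cap\ker H=\{0\},\tag{8}$$
as is the case when $H=I$. Choose $L$ so that $A-LC$ induces a Hurwitz operator on $\mathbf R^n/\mathcal U$. Choose $E$ with range in $\mathcal U$ so that $EH$ is the identity on $\mathcal U$. Consider the design
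$$L_p=L,\qquad K_p=\frac{\kappa_p}{p^2\Delta}E,\qquad\kappa_p\in\mathbf R.\tag{9}$$

**Theorem 2.** *Suppose (8) holds, $\mathcal U\neq\{0\}$, and all undetectable eigenvalues are zero.*

*(i) If $0<\kappa_p\le1/4$ for all $p$, then (9) is scalable over all positive integers.*

*(ii) For $p\ge2$, the design (9) is scalable over $\{p\}$ if and only if*
$$\kappa_p>0\quad\text{and}\quad\kappa_p+c_p\kappa_p^4\le1,\qquad\text{where }c_p=\frac{(p^2-1)(p^2+11)}{720p^4}.\tag{10}$$

**Remark 1.** The largest $\kappa_p$ allowed by (10) increases from about $0.99615$ at $p=2$ to about $0.99862$ as $p\to\infty$. By (15) below, the scalar node filter has $H_\infty$ norm one exactly when $0<\kappa_p\le1$. That test, which is the natural one for time-invariant interconnections, therefore accepts gains that destabilize some Round-Robin networks.

The main result follows.

**Theorem 3.** *Let $\Delta>0$, and suppose (8) holds. The following are equivalent.*

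*(a) Some local design is scalable over all positive integers.*

*(b) Some local design is scalable over $\{1,\dots,18n^3\}$.*

*(c) Every undetectable eigenvalue of $(A,C)$ is zero.*

*The implication (b)$\Rightarrow$(c) holds without (8).*

*Proof.* Clearly (a) implies (b). Lemma 2(i) shows that (b) implies (c). If (c) holds and $\mathcal U\ne\{0\}$, then Theorem 2(i) gives (a). If $\mathcal U=\{0\}$, take $L_p=L$ and $K_p=0$. $\square$

**Remark 2.** The obstruction for oscillatory modes comes from combining staggered polling with a zero-order hold. Suppose (8) holds and the eigenvalues of $A_u$ lie on the imaginary axis. Take $L_p=L$, and on $\mathcal U$ substitute $e_i=e^{A_ut}x_i$. Each of the following variants then stabilizes all networks, because $x_i$ decays exponentially and $e^{A_ut}$ grows at most polynomially.

- Continuous coupling with $K_p=E$ gives $\dot x_i=\sum_j(x_j-x_i)$, as in [4].
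- Suppose all neighbours are sampled at every $t_k$, with a zero-order hold, and $\Gamma=\int_0^\Delta e^{A_ut}dt$ is nonsingular. The gain $K_p=(2p)^{-1}\Gamma^{-1}e^{A_u\Delta}E$ gives $x_i[k+1]=x_i[k]+(2p)^{-1}\sum_j(x_j-x_i)[k]$.
- Keep the Round-Robin schedule and the gains of Theorem 2(i), but premultiply the $l$-th coupling term in (1) by $e^{A_u(t-t_{k-l})}$. Each coordinate of $x_i$ then obeys the scalar recursion in the proof of that theorem. Model-based holds of this kind are well known; see, e.g., [12].

## 4. Example

Consider a harmonic oscillator of frequency $\omega>0$. Identify $\mathbf R^2$ with $\mathbf C$, so that $A$ is multiplication by $\mathrm i\omega$. Let $C=0$ and $H=I$, and let every follower have two neighbours. We use gains that commute with $A$, so that $K_2$ is a complex number $K(\Delta)$. Its argument can be used to compensate the phase lag of the hold.

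Let $N^*(\Delta)$ be the least number of nodes in an unstable network of this kind.

**Theorem 4.** *Fix $\omega>0$ and $K_0>0$. There are constants $C_1,C_2>0$ with the following properties.*

*(i) If $K(\Delta)\to K_0$ as $\Delta\to0$, then $N^*(\Delta)\le C_2\Delta^{-4/3}\log(1/\Delta)$ for all sufficiently small $\Delta$.*

*(ii) If $K(\Delta)=K_0e^{\mathrm i\omega\Delta}$, then $N^*(\Delta)\ge C_1\Delta^{-4/3}$ for all sufficiently small $\Delta$.*

With the gain in (ii), a sampling period of order $N^{-3/4}$ therefore suffices for all such networks on $N$ nodes and all polling orders. By (i), no other gain tending to $K_0$ improves the exponent. The divergence of the networks constructed for (i) is slow when $\Delta$ is small.

## 5. Conclusions

For directed networks of anchors and identical followers satisfying (8), the protocol of [1] admits gains depending only on the in-degree exactly when the undetectable eigenvalues are zero. For undamped oscillatory modes, faster polling postpones instability to larger networks but does not remove it, whereas a model-based hold does. We do not claim that the degree bound $18n^3$ is the best possible. The logarithmic gap in Theorem 4 and the case of undirected graphs are left open.

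## 6. Appendix

### 6.1. Proof of Theorem 1

A *pattern* is a finite set $X$ with integers $j(\xi)\ge0$ and maps $\pi_r:X\to X\cup\{o\}$, $r\in\mathbf Z_q$. We require that the extra symbol $o$ can be reached from every $\xi\in X$ by applying these maps.

**Lemma 3.** *Let (3) hold for $p$ and $q$. Suppose that for some $|z|\ge1$ the equations*
$$x_\xi=\sum_rT_{j(\xi),r}(z)\,x_{\pi_r\xi}\quad(\xi\in X),\qquad x_o=0,\tag{11}$$
*have a nonzero solution. Then some network with follower in-degrees in $\{p,q\}$ is unstable. If all $j(\xi)=0$, it can be taken to have in-degree $q$ and $2q(q|X|+1)$ nodes.*

*Proof.* For each $(\xi,c)\in X\times\mathbf Z_q$, form a module consisting of a node of in-degree $q$ followed by a chain of $j(\xi)$ nodes. Each node of the chain lists its predecessor $p$ times. From the multiplexed input to the last node, the module has transfer function $G_p^{j(\xi)}G_q$.

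At time $k$, let module $(\xi,c)$ poll the last node of module $(\pi_{c-k}\xi,\ k\bmod q)$, or the anchor if $\pi_{c-k}\xi=o$. Every node is then reachable from the anchor.

Assign to module $(\xi,c)$ the input $z^kx_{\pi_{c-k}\xi}$, $k\in\mathbf Z$, and define the signals of its nodes by convolution. The sums converge by (3). At times $k\equiv c$, the output is
$$z^k\sum_rT_{j(\xi),r}(z)x_{\pi_r\xi}=z^kx_\xi .$$
These are the only times at which the module is polled, so the assigned inputs agree with the wiring. We obtain a solution of (2) whose real or imaginary part does not decay. The construction in Section 2.1 removes loops and repeated neighbours. $\square$

Fix $j_1,\dots,j_m$. For a word $w=(r_1,\dots,r_m)$, let $T_w$ be the product in (7). Choose a word $w_0$ and numbers $\zeta_w$ of modulus one, and put
$$\Theta(z)=\sum_{w\ne w_0}\zeta_wT_w(z).$$

Suppose first that $\zeta_w=e^{2\pi\mathrm is_w/R}$ with integers $s_w,R$. Let $X$ consist of the pairs $(u,\nu)$, where $u$ is a word of length $|u|<m$ and $\nu\in\mathbf Z_R$. Set $j(u,\nu)=j_{|u|+1}$ and $\pi_r(u,\nu)=(ur,\nu)$. Here a pair $(w,\nu)$ with $|w|=m$ stands for $(\emptyset,\nu+s_w)$ if $w\neq w_0$, and for $o$ if $w=w_0$. This is a pattern.

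If $\Theta(z)x=x$ with $x\ne0$, then $x_{(\emptyset,\nu)}=e^{2\pi\mathrm i\nu/R}x$ extends to a nonzero solution of (11). Scalability and Lemma 3 thus give $\det(I-\Theta(z))\ne0$ for $|z|\ge1$.

This determinant tends to one at infinity. By Hurwitz's theorem, it therefore has no zeros in $|z|>1$ for any $\zeta_w$ of modulus one. Multiplying all $\zeta_w$ by a common factor shows that $\Theta(z)$ has no eigenvalue of modulus one when $|z|>1$. Since $\Theta(\infty)=0$, continuity shows that its spectral radius is at most one for $|z|\ge1$.

Consequently, the trace of $\Theta(z)$ on $V/V'$ has modulus at most $n$. Choose the $\zeta_w$ to make all terms of this trace nonnegative. Then the sum in (7), with $w_0$ omitted, is at most $n$. Adding the bounds for two different words $w_0$ proves (7). $\square$

### 6.2. Proof of Lemma 1

Let $V$ be the smallest subspace that contains $v$ and is invariant under the given matrices. Let $V'$ be a maximal proper invariant subspace of $V$. Then the image $\hat v$ of $v$ in $V/V'$ is nonzero.

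For $\alpha=(j,r)$, let $S_\alpha$ be the operator induced by $T_{j,r}(a)/(n+1)$ on $V/V'$. Write $S_w$ for the product along a word $w$ in the letters $\alpha$. By (4), (6) and Theorem 1,
$$\sum_\alpha S_\alpha\hat v=\hat v,\qquad\sum_{|w|=m}|\operatorname{tr}S_w|\le2n .$$

Burnside's theorem states that a unital algebra of operators on a finite-dimensional complex space, with no nontrivial invariant subspace, contains all operators. Hence finitely many products $S_u$ span all operators on $V/V'$, and $Z\mapsto\sum_u|\operatorname{tr}(ZS_u)|$ is a norm. It follows that $\sum_{|w|=m}\|S_w\|$ is bounded in $m$.

Let $\mathrm{LIM}$ be a Banach limit, that is, a positive shift-invariant linear extension of the limit to bounded sequences. Then
$$\mathcal N(x)=\mathrm{LIM}_m\sum_{|w|=m}\|S_wx\|$$
is a seminorm, with $\sum_\alpha\mathcal N(S_\alpha x)=\mathcal N(x)$ and $\mathcal N(\hat v)\ge\|\hat v\|>0$. The Hahn–Banach theorem gives a functional $\ell$ with $\ell\hat v=1$ and $|\ell x|\le\mathcal N(x)/\mathcal N(\hat v)$. For every $m$,
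$$1=\sum_{|w|=m}\ell S_w\hat v\le\sum_{|w|=m}|\ell S_w\hat v|\le1 .$$
Hence every term is real and nonnegative. Lift $\ell$ to $V$ and extend it to $\mathbf C^n$. $\square$

### 6.3. Proof of Lemma 2

In both parts, assume that a scalable design exists.

Suppose $|a|>1$, and let $q\ge2$ be an admissible in-degree. By (6) and (7), $|\operatorname{tr}G_q(z)^m|\le2n$ for $|z|\ge1$. Since $G_q(z)=O(1/z)$, the maximum principle gives $|\operatorname{tr}G_q(a)^m|\le2n|a|^{-m}$ for all $m$. So $G_q(a)$ has spectral radius less than one, contrary to (4). From now on, $|a|=1$, and hence $n\ge2$.

For an admissible in-degree $p$, put $b_p=1-a^{-p}$, which is nonzero by (5). Define
$$P_p(z)=(z-1)(zI-\Phi_p)+b_pzF_p,\qquad R_p(z)=P_p(z)^{-1}b_pzF_p .$$
The function $R_p$ is strictly proper, with common denominator $d_p=\det P_p$ of degree $2n$. If $z^p=a^p$, then $z\ne1$ and $P_p(z)=(z-1)D_p(z)$. Thus
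$$d_p(z)\neq0\quad\text{and}\quad R_p(z)=G_p(z)\qquad\text{whenever }z^p=a^p.\tag{12}$$

*Part (i).* By (5) with in-degree two, $a^2\ne1$. Choose $p\in\{8n,8n+1\}$ with $a^{2p}\ne1$, and let $q=18n^3$. Since $n\ge2$, we have $q\ge2(n^2p+2n)$. With $\ell$ from Lemma 1, define
$$\varphi_j(z)=\ell\,G_p(z)^jR_q(z)v,\qquad1\le j\le n.$$
As $G_p$ has a common denominator of degree $np$, each $\varphi_j$ is strictly proper with a denominator of degree at most $n^2p+2n$.

By (6), (12) and Lemma 1, the rational function $\varphi_j(a\zeta)-\overline{\varphi_j(a\bar\zeta)}$ of $\zeta$ vanishes at all $q$-th roots of unity. Its numerator has degree less than $q$, so it vanishes identically. Therefore, away from poles,
$$\varphi_j(a^2\bar z)=\overline{\varphi_j(z)}\qquad(|z|=1).\tag{13}$$

Let $\eta\ne1$ range over the $p$-th roots of unity, and put $z_\eta=a^2\bar\eta$. Since $z_\eta^p=a^{2p}\ne1$, the points $\eta$ and $z_\eta$ are all distinct. At most $4n$ values of $\eta$ therefore satisfy $d_q(\eta)d_q(z_\eta)d_p(z_\eta)=0$. At least $4n-1$ values remain.

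For each remaining $\eta$, we have $G_p(\eta)=0$ because $M_p(\eta)=0$. So $\varphi_j(z_\eta)=0$ for $1\le j\le n$, by (13). At $z=z_\eta$, put $\mu=b_p/(1-z^{-p})$. Then $P_p=(z-1)D_p\,\big(I+(\mu-1)G_p\big)$, and hence
$$R_p=\mu\big(I+(\mu-1)G_p\big)^{-1}G_p .$$
By the Cayley–Hamilton theorem, this matrix is a linear combination of $G_p,\dots,G_p^n$.

It follows that $\psi=\ell R_pR_qv$ vanishes at $4n-1$ or more points. Its numerator over $d_pd_q$ has degree at most $4n-2$, so $\psi\equiv0$. But $\psi(a)=1$ by (4) and (12), a contradiction.

*Part (ii).* By (5), the integral in the definition of $F_p$ is nonsingular, so $F_p$ is nonsingular. Apply Lemma 1 with $q=p$. Let $\mathcal R$ be the real unital algebra generated by the $T_r(a)$. Then $\ell Zv$ is real for all $Z\in\mathcal R$.

The functions $\zeta\mapsto\sum_rZ_r\zeta^{-r}$ on the $p$-th roots of unity, with $Z_r\in\mathcal R$, form a finite-dimensional real algebra. It contains $G_p(a\zeta)$, which is invertible at each $\zeta$. Multiplication by this element is injective, hence surjective, so the algebra also contains
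$$G_p(a\zeta)^{-1}=I+b_p^{-1}F_p^{-1}\big(a\zeta I-I-\Phi_p+a^{-1}\zeta^{-1}\Phi_p\big).$$
For $p\ge3$, the characters $1,\zeta,\zeta^{-1}$ are distinct. Thus $Z_+=ab_p^{-1}F_p^{-1}$ and $Z_-=(ab_p)^{-1}F_p^{-1}\Phi_p$ belong to $\mathcal R$, and so does $Z_+^{-1}Z_-=a^{-2}\Phi_p$. Hence $\ell a^{-2}\Phi_pv=a^{-1}$ is real. This contradicts $\lambda\Delta\notin\mathrm i\pi\mathbf Z$. $\square$

### 6.4. Proof of Theorem 2

On $\mathbf R^n/\mathcal U$, the errors are uncoupled and stable. On $\mathcal U$, choose a basis in which $A_u$ is strictly triangular. Then (2) is a cascade of copies of the scalar recursion with $\Phi_p=1$ and $F_p=g=\kappa_p/p^2$. It suffices to treat this scalar case.

*Part (i).* Let $f$ be the impulse response of $1/D_p$. Then $f[k]=0$ for $k\le0$, $f[1]=1$, and
$$f[k+1]=f[k]-g\sum_{l=0}^{p-1}f[k-l]\qquad(k\ge1).$$
Put $\varrho=p/(p+1)$. We have $\sum_{l<p}\varrho^{-l}<2p$ and $2pg\le1-\varrho$. Induction gives $\varrho f[k]\le f[k+1]\le(1-g)f[k]$ for $k\ge1$. So (3) holds, and the impulse response $h$ of $G_p$ is positive for $k\ge1$, with sum $G_p(1)=1$.

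An unstable network has a nonzero Floquet solution $e_i[k]=z^kx_i[k]$, $k\in\mathbf Z$, where $|z|\ge1$ and $x_i$ has the period of the network. This solution is bounded as $k\to-\infty$. Hence, with $h$ the impulse response of follower $i$,
$$x_i[k]=\sum_{l\ge1}h[l]z^{-l}x_{\sigma_i(k-l)}[k-l].\tag{14}$$
If follower $i$ attains $\max_{i,k}|x_i[k]|$, then (14) shows that every neighbour of $i$ attains it too. The maximum therefore propagates to an anchor, where the error is zero. This is a contradiction.

*Part (ii).* Write $\kappa=\kappa_p$. If $\kappa\le0$, then $D_p(1)\le0$, so $D_p$ has a real zero $z\ge1$. Assume $\kappa>0$.

On the unit circle,
$$(1-z^{-1})D_p(z)=g(1-z^{-p})-|z-1|^2 .$$
A zero $z\ne1$ would require $z^p=-1$ and $2g=|z-1|^2\ge4/p^2$. Also $D_p(1)>0$. By continuity in $\kappa$ and part (i), condition (3) holds for $0<\kappa\le1$.

For $0<\theta\le\pi/p$ and $0\le m<p$, put
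$$Y=4\sin^2\frac{p\theta}2,\qquad\tau_m=\frac1{4p^2\sin^2(\theta/2+m\pi/p)},\qquad f_m=Y\tau_m .$$
The $f_m$ are normalized values of the Fejér kernel, and $\sum_mf_m=1$. The identity for $D_p$ gives
$$\big|G_p(e^{\mathrm i\theta+2\pi\mathrm im/p})\big|^2=\frac{\kappa^2f_m^2}{\kappa^2f_m^2+Y(1-\kappa f_m)}.\tag{15}$$
Take $q=p$ in (6), and define
$$\Sigma(z)=\sum_{\zeta^p=1}|G_p(z\zeta)|^2=p\sum_r|T_r(z)|^2,\qquad S(\theta)=\sum_{m=1}^{p-1}\tau_m^2 .$$
The classical sum $\sum_{m=1}^{p-1}\csc^4(m\pi/p)=(p^2-1)(p^2+11)/45$ gives $S(0)=c_p$.

*Necessity.* We may assume (3). Since $G_p(1)=1$ and $G_p$ vanishes at the other $p$-th roots of unity, $T_r(1)=1/p$. Each $|T_r(e^{\mathrm i\theta})|$ is smooth near zero and even in $\theta$, so it equals $1/p+O(\theta^2)$. With (15), this yields
$$\Big(\sum_r|T_r(e^{\mathrm i\theta})|\Big)^2=\Sigma(e^{\mathrm i\theta})+O(\theta^4)=1+\frac{\kappa+c_p\kappa^4-1}{\kappa^2}\,Y+O(\theta^4).$$
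If (10) fails, then $\sum_r|T_r|>1$ for small $\theta>0$. The left side of (7) with all $j_l=0$ is $(\sum_r|T_r|)^m$, which is then unbounded. This contradicts Theorem 1.

*Sufficiency.* Assume (10), and put $\delta=1-f_0$. We first show that
$$YS\le f_0\delta,\qquad S\le c_p+\delta.\tag{16}$$
For $m\ne0$ we have $\tau_m\le1/4$, so $YS\le\delta/4$. As $f_0\ge4/\pi^2$, the first inequality follows.

The function $S$ is even, and analytic for $|\theta|<2\pi/p$. Its Taylor coefficients are nonnegative, because
$$\csc^4x=\sum_{j\in\mathbf Z}\Big[(x+j\pi)^{-4}+\tfrac23(x+j\pi)^{-2}\Big].$$
At $\theta=\pi/p$, the bound $YS\le1/4$ gives $S\le1/16$. Hence $S(\theta)-c_p\le(p\theta/\pi)^2/16$. On the other hand, $\delta\ge Y\tau_{p-1}\ge(p\theta/\pi)^2/\pi^2$. This proves (16).

For $m\ne0$ we have $1-\kappa f_m\ge f_0$, so these terms of (15) sum to at most $\kappa^2YS/f_0$. Comparing with the term $m=0$, we obtain $\Sigma\le1$ provided
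$$\kappa^4Sf_0^2\le(1-\kappa f_0)(f_0-\kappa^2YS).$$
By (10) and (16), the first factor on the right is $1-\kappa+\kappa\delta\ge\kappa^4(c_p+\delta)\ge\kappa^4S$. The second is at least $f_0^2$. By symmetry and continuity, $\Sigma\le1$ on the whole unit circle. Since $\Sigma$ is subharmonic and vanishes at infinity, $\Sigma\le1$ for $|z|\ge1$.

By the Cauchy–Schwarz inequality, either $\sum_r|T_r(z)|<1$ or all $|T_r(z)|=1/p$. For a common in-degree $p$, equation (14) becomes
$$x_i[k]=\sum_{r=0}^{p-1}T_r(z)\,x_{\sigma_i(k-r)}[k-r].\tag{17}$$
In either case, the maximum argument of part (i) excludes a nonzero solution. $\square$

### 6.5. Proof of Theorem 4(i)

Here (2) is a scalar complex recursion, to which Lemma 3 and (17) apply unchanged. Put $a=e^{\mathrm i\omega\Delta}$ and $z=aw$. Then
$$G_2(aw)=\frac{\gamma\chi(w)}{w-1+\gamma\chi(w)},\qquad\chi(w)=\frac{a+w^{-1}}{a+1},\qquad\gamma=\frac{2K(\Delta)\sin\omega\Delta}{a\omega}.$$
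We have $\gamma=2K_0\Delta(1+o(1))$. The poles are at $w=O(\Delta)$ and $w=1-\gamma+O(\Delta^2)$, so (3) holds for small $\Delta$. Define
$$s=\frac{w-1}{\gamma\chi(w)},\qquad\varepsilon=\frac{G_2(-aw)}{G_2(aw)} .$$
Then $G_2(aw)=1/(1+s)$, and
$$(1+s)T_0=\frac{1+\varepsilon}2,\qquad(1+s)T_1=\frac{1-\varepsilon}2,\qquad\chi(-w)=\mathrm i\tan\frac{\omega\Delta}2+O(|w-1|).\tag{18}$$

Choose the parameters
$$\phi=\tfrac12K_0\omega\Delta^2,\qquad\nu=\lceil\phi^{-2/3}\rceil,\qquad m=\lceil\nu\log\nu\rceil,\qquad l=\lfloor\log_2(m^2\nu^{-1/2})\rfloor,$$
$$\mu=\nu2^{l+1}+m(m+1)\asymp m^2\nu^{1/2},\qquad\delta=\frac{4\pi\phi m^3}{3\mu}\asymp\frac{\log\nu}{\nu}.$$
Choose $\varsigma=\pm1$ with $\varsigma\operatorname{Im}\gamma\le0$, and let
$$w=1+\frac{\gamma(2\pi\mathrm i\varsigma+\delta\xi)}{\mu},\qquad|\xi-1|\le\tfrac12 .$$
For small $\Delta$ we have $\operatorname{Re}w>1$. Uniformly in $\xi$,
$$\mu s=2\pi\mathrm i\varsigma+\delta\xi+O(1/\nu),\qquad\varepsilon=-\mathrm i\phi(1+o(1)).$$
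Denote the two weights $(1\pm\varepsilon)/2$ by $\alpha$ and $\beta$, ordered so that $\alpha-\beta=\mathrm i\varsigma\phi(1+o(1))$.

We build a pattern from three kinds of block. Each has an input $x_{\rm in}$ and an output $x_0$, and we compute the ratio $Q=x_{\rm in}/x_0$.

*Block A* has the equations $(1+s)x_j=\alpha x_{j-1}+\beta x_{j+1}$ for $0\le j<m$, where $x_{-1}$ means $x_0$ and $x_m=x_{\rm in}$. With $x_0=1$ and $\rho=\alpha/\beta$,
$$x_j=1+\frac s\beta\sum_{0\le k\le i<j}\rho^{\,i-k}x_k .$$
Since $m\phi\to0$ and $m^2s=O(\nu^{-1/2})$, all $x_j=1+O(\nu^{-1/2})$. Moreover,
$$\frac1\beta\sum_{0\le k\le i<m}\rho^{\,i-k}=m(m+1)+\tfrac23\,\mathrm i\varsigma\phi m^3(1+o(1)).$$
Hence $\log Q_A=m(m+1)s-\delta(1+o(1))+O(1/\nu)$.

*Block B* has the equations $(1+s)x_j=\alpha x_0+\beta x_{j+1}$ for $0\le j<l$, with $x_l=x_{\rm in}$. Put $\Lambda=(1+s)/\beta$. Then
$$Q_B=1+s\,\frac{\Lambda^l-1}{\alpha+s}=1+2^{l+1}s\big(1+O(l\phi+l|s|+2^{-l})\big).$$
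Both the relative error and $2^{l+1}s$ are $O(1/\nu)$. Hence $\log Q_B=2^{l+1}s+O(\nu^{-2})$.

*Block C* has the equations $(1+s)x_j=\alpha x_{\rm in}+\beta x_{j+1}$ for $0\le j<l$, with $x_l=x_o=0$. Here
$$1/Q_C=\frac{\alpha(1-\Lambda^{-l})}{\alpha+s}=1+O(1/\nu).$$

Connect one block A, $\nu$ blocks B and one block C in a ring. This is a pattern, since $o$ is reached through block C. As $1/\nu=o(\delta)$,
$$\log Q_A+\nu\log Q_B+\log Q_C=2\pi\mathrm i\varsigma+\delta\big(\xi-1+o(1)\big),$$
uniformly in $\xi$. The left side is analytic in $\xi$. By Rouché's theorem, it equals $2\pi\mathrm i\varsigma$ at some $\xi$ in the disc. There $Q_AQ_B^\nu Q_C=1$, so (11) has a nonzero solution with $|z|>1$.

The pattern has $m+(\nu+1)l=O(\nu\log\nu)$ elements, and Lemma 3 completes the proof. $\square$

### 6.6. Proof of Theorem 4(ii)

Now $\gamma>0$. Suppose a network with $N$ nodes is unstable, and take a nonzero solution of (17) with $z=aw$, $|w|\ge1$. Replacing $z$ by $-z$ and $x_i[k]$ by $(-1)^kx_i[k]$ if necessary, assume $\operatorname{Re}w\ge0$. For small $\Delta$, we then have $1/4\le|\chi(w)|\le2$ and $G_2(-aw)=O(\Delta)$.

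At a value of maximal modulus, (17) gives $|T_0|+|T_1|\ge1$. So $|G_2(aw)|^2+|G_2(-aw)|^2\ge1$, and
$$|1+s|^2\le1+O(\Delta^2).$$
Also $\operatorname{Re}(w-1)\ge-|w-1|^2/2$ and $\chi(w)=1+O(|w-1|)$, which give $\operatorname{Re}s\ge-O(\Delta)|s|^2$. Together, these bounds imply $s=O(\Delta)$. Hence $w-1=O(\Delta^2)$, and $\varepsilon=O(\Delta^2)$ by (18).

There is thus a number $\phi=O(\Delta^2)$, independent of the network, such that $|\arg(1\pm\varepsilon)|\le\phi$, and either $s=0$ or $|\arg s|\le\pi/2+\phi$. By (17) and (18), each follower value $x=x_i[k]$ satisfies
$$sx=\frac{1+\varepsilon}2(x'-x)+\frac{1-\varepsilon}2(x''-x),\tag{19}$$
where $x'$ and $x''$ are values at its two neighbours. Conjugating these equations if necessary, assume $\operatorname{Im}s\ge0$. Rescale so that a value of maximal modulus equals $1$.

Let $\Omega\subset\mathbf C$ be the convex hull of all the values, including the anchor value $0$. Let $\nu\le2N$ be the number of its nonzero vertices, and put
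$$h(\vartheta)=\max_{x\in\Omega}\operatorname{Re}(e^{-\mathrm i\vartheta}x).$$
Each nonzero vertex $x$ is the unique maximizer on an open arc of directions $\vartheta$. On this arc, define $d(\vartheta)=\vartheta-\arg x\in(-\pi/2,\pi/2)$, so that $h'/h=-\tan d$. The function $d$ has slope one on each arc and satisfies $d(0)=0$. It jumps downward where two such arcs meet, because $h'$ jumps upward.

Let $\vartheta$ lie in the arc of $x$, at distance greater than $\phi$ from its ends. Since every follower is reachable from an anchor, some instance of (19) with this value $x$ has a nonzero term on the right. Every such term has negative real part after multiplication by $e^{-\mathrm i\vartheta}$. Hence $s\neq0$ and $\cos(\arg s-d(\vartheta))<0$, which forces $d(\vartheta)<\phi$.

Thus $d<\phi$ outside a set of measure at most $2\phi\nu$. As $\vartheta$ increases from $0$ to $2\pi$, we therefore have $d\le\phi+2\phi\nu\le3\phi\nu$ for as long as $h>0$.

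If $3\phi\nu>\pi/4$, the claimed bound already holds. Otherwise $h'/h\ge-1$, so $h$ is positive in every direction and $\int_0^{2\pi}\tan d(\vartheta)\,d\vartheta=0$. An arc of length $b$ contributes at least $b^2/4$ to $\int|d|$, and the $\nu$ lengths sum to $2\pi$. Consequently,
$$\frac{\pi^2}\nu\le\int_0^{2\pi}|\tan d|=2\int_0^{2\pi}(\tan d)_+\le4\int_0^{2\pi}d_+\le8\pi\phi+24\phi^2\nu^2 .$$
So $\nu\ge c\,\phi^{-2/3}$ for an absolute constant $c>0$, and $N\ge C_1\Delta^{-4/3}$. $\square$
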